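# Prediction with Expert Advice: The Optimal Switching Regret on Easy and Hard Segments Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem, posed by Warmuth and Koolen, of tracking the best expert on easy data. The trials fall into unknown segments. On each segment the losses may be adversarial, may be small, may satisfy a Bernstein condition, or may have a gap between the best expert and the rest. Existing algorithms for this problem pay a logarithm of the time horizon on every segment. In this paper we show that one algorithm can pay, up to a universal constant, just the sum of the rates of the individual segments, for every segmentation and every mixture of these regimes. For adversarial, small-loss and Bernstein segments (of any fixed exponent below one) the rate is that of a learner who is told the segmentation. For a segment with a gap there is an extra logarithm of its own length, which we prove is unavoidable. Our algorithm is deterministic and has no parameters. With $N$ experts it needs $\mathcal O(N\ln t)$ time and space on trial $t$.

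## 1 Introduction

We consider prediction with the advice of $N$ experts. Over $n$ trials the minimax static regret is of order $\sqrt{n\ln N}$, but much less is possible when the data is easy. If the best expert has total loss $\Lambda$ then the regret need only be $\mathcal O(\sqrt{\Lambda\ln N}+\ln N)$. If the losses are i.i.d., and the best expert leads by $\Delta$ in expectation, then it need only be $\mathcal O(\ln(N)/\Delta)$. A Bernstein condition gives the rates in between. A single algorithm can adapt to these cases [16, 17].

Warmuth and Koolen [2] asked for the analogue of this in a changing environment. Here the trials are divided into unknown segments, each with its own best expert. The learner is judged by its *switching regret*, the total of its static regrets on the segments. Can an efficient algorithm exploit easy segments whilst keeping the worst-case guarantee? The known answers, such as [3, 5], bound the regret on each segment separately, with $\ln(NT)$ in place of $\ln N$, where $T$ is the time horizon. Hence the cost of a fixed segment grows without bound as further trials are added elsewhere. Pasteris, Hicks, Mavroudis and Herbster [1] showed that, in the worst case, the horizon can be removed: their algorithm RESET pays $\mathcal O(\sqrt{n\ln N})$ for a segment of length $n$. However, RESET has regret $\Omega(\sqrt T)$ even on the easiest data. The optimal rates for tracking on easy data, and whether they can be attained together, have to our knowledge remained open.

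We determine these rates and give an algorithm, STRETCH, that attains them all. The table shows what a segment of length $n$ contributes to the switching regret, up to constant factors. Different segments may use different rows and different parameters.

| Losses on the segment | From earlier per-segment bounds | This paper |
|---|---|---|
| Arbitrary ($n\ge\ln N$) | $\sqrt{n\ln(NT)}$ | $\sqrt{n\ln N}$ |
| Best expert has loss $\Lambda$ | $\sqrt{\Lambda\ln(NT)}+\ln(NT)$ | $\sqrt{\Lambda\ln N}+\ln N$ |
| Bernstein, fixed exponent $\beta<1$ | $(\ln(NT))^{\frac1{2-\beta}}\,n^{\frac{1-\beta}{2-\beta}}$ | $(\ln N)^{\frac1{2-\beta}}\,n^{\frac{1-\beta}{2-\beta}}$ |
| Gap $\Delta$ | $\ln(NT)/\Delta$ | $\ln(N(1+n\Delta^2))/\Delta$ |

We prove a matching lower bound for every row.

Our starting point is the key idea of [1]. RESET stacks learners in levels, each mixed with the output of the level below and restarted on the vertices of a segment tree. Mixing at a vertex costs the square root of its length, so the costs of all ancestors of a segment can be charged to it as a geometric series. We fix the *cost* of a vertex instead of its length, and let the data decide how long the vertex lasts. The main difficulty is that the tree then depends on the learners' own behaviour, so the geometric series is no longer automatic. We recover it by showing that the regret, summed over the segments, can essentially only double from one level to the next, whilst the learning rate falls by a factor of four.

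**Related works:** Our levels use Hedge [12] with Fixed share [13], at a decreasing share rate as in [14]. Restarting Hedge when its mixability gap exhausts a budget is the idea of [15]. Chaining learners of different time scales goes back at least to [18]. Obtaining fast rates from a variance that is bounded by the regret itself follows [16, 17].

The problem of [2] was addressed by [4], which safeguards an algorithm for easy data with a worst-case algorithm, and by [3], whose AdaNormalHedge.TV adapts to small losses and gaps on every segment. Further data-dependent bounds for individual segments appear in [5, 6, 7] and, for convex losses, in [8, 9]. All of these per-segment bounds contain a logarithm of a quantity that grows with the whole sequence, such as its length or loss. Horizon-free worst-case bounds for all segmentations are due to [10] for bit prediction and to [1] in general. The work [11] extends RESET to curved losses, which excludes the linear losses considered here. We do not treat the variant in [2] where the comparator returns to a small pool of experts.

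**Notation:** We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. A *segment* is a non-empty set of consecutive trials in $[T]$, and a *segmentation* is a partition of $[T]$ into segments. Constants hidden by $\mathcal O$ and $\Omega$ are universal.

## 2 Problem and Results

In this section we define the problem and the price of a segment, and then state our lower and upper bounds.

### 2.1 Prediction with Expert Advice

There are $N\ge2$ experts and $T$ trials, where $T$ is unknown. On trial $t$:

1. The learner chooses a probability vector $x_t$ on $[N]$.
2. It observes $\ell_t\in[0,1]^N$ and incurs loss $x_t\cdot\ell_t$.

The static regret on a segment $\mathcal I$ and the switching regret on a segmentation $\mathcal S$ are:
$$R(\mathcal I):=\max_{j\in[N]}\sum_{t\in\mathcal I}(x_t\cdot\ell_t-\ell_{t,j})\quad;\quad R^\dagger(\mathcal S):=\sum_{\mathcal I\in\mathcal S}R(\mathcal I).$$
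The losses may be any random process, including a deterministic one. We write $\mathbb E_t$ for expectation conditional on $\ell_1,\dots,\ell_{t-1}$. Conditions involving $\mathbb E_t$ are required to hold almost surely.

### 2.2 Easy Segments

Given a segment $\mathcal I$ and a fixed expert $k$, define:
$$y_{t,j}:=\ell_{t,j}-\ell_{t,k}\quad;\quad\Lambda:=\mathbb E\sum_{t\in\mathcal I}\ell_{t,k}\le|\mathcal I|.$$
We call $\rho$ a *price* for $\mathcal I$ if, for some $k$, one of the following holds. The conditions range over all $t\in\mathcal I$ and $j\in[N]$.

- **(P0)** $\rho=|\mathcal I|$.
- **(P1)** $\rho=\sqrt{\Lambda\ln N}+\ln N$.
- **(P2)** For some $c\ge1$ and $\beta\in(0,1)$ we have $\mathbb E_ty_{t,j}\ge0$ and $\mathbb E_ty_{t,j}^2\le c\,(\mathbb E_ty_{t,j})^\beta$, and:
$$\rho=(cK)^{\frac1{2-\beta}}|\mathcal I|^{\frac{1-\beta}{2-\beta}}+K\quad\text{where}\quad K:=\ln N+\frac1{1-\beta}.$$
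- **(P3)** For some $c\ge1$, and non-negative random variables $s_t$ with $\mathbb E\sum_{t\in\mathcal I}s_t\le S$, we have $\mathbb E_ty_{t,j}^2\le c\,\mathbb E_ty_{t,j}+s_t$, and:
$$\rho=cK+\sqrt{SK}\quad\text{where}\quad K:=\ln\big(N(1+\Lambda/c^2)\big).$$

Prices (P0) and (P1) need no assumption. Condition (P2) is the Bernstein condition. Condition (P3) covers a gap: if $\mathbb E_ty_{t,j}\ge\Delta$ for all $j\ne k$ then it holds with $c=1/\Delta$ and $S=0$. If an adversary may erode this gap by amounts that total $C$ over the segment, then it holds with $S=C/\Delta$.

### 2.3 Switching Regret

We begin with the lower bound. Say that a segment has *type* $(\theta,\Delta)$ if its loss vectors are i.i.d. and independent of the past, each is zero with probability at least $1-\theta$, and some expert's mean loss is below every other's by at least $\theta\Delta$.

**Theorem 2.1.** *For each $r\in[\Phi]$ let $n_r\in\mathbb N$, $\theta_r\in(0,1]$ and $\Delta_r\in(0,1/4]$ satisfy $n_r\theta_r\Delta_r^2\ge4\ln N$. For any algorithm there exist a segmentation $\mathcal S$ into $2\Phi$ segments and a loss process such that segments $2r-1$ and $2r$ have type $(\theta_r,\Delta_r)$ and lengths in $[n_r,2n_r]$, and:*
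$$\mathbb E R^\dagger(\mathcal S)\in\Omega\left(\sum_{r\in[\Phi]}\frac{\ln(Nn_r\theta_r\Delta_r^2)}{\Delta_r}\right).$$

*Proof.* See Appendix B. □

A segment of type $(\theta,\Delta)$ satisfies (P3) with $c=1/\Delta$, $S=0$ and $\Lambda\le\theta|\mathcal I|$. Its price therefore has the order of the corresponding term in Theorem 2.1. When $n\theta\Delta^2=4\ln N$ that term has order $\ln(N)/\Delta$, and price (P1) is $\mathcal O(\ln(N)/\Delta)$. If also $\theta=\Delta^{\beta/(1-\beta)}$ then (P2) holds with $c=1$ and, for fixed $\beta$, its price has this order too. So no row of the table can be improved, whether alone or mixed with the others.

Our main result is the matching upper bound.

**Theorem 2.2.** *For any loss process, any segmentation $\mathcal S$, and any choice of a price $\rho(\mathcal I)$ for each $\mathcal I\in\mathcal S$,* STRETCH *has:*
$$\mathbb E R^\dagger(\mathcal S)\in\mathcal O\left(\sum_{\mathcal I\in\mathcal S}\rho(\mathcal I)\right).$$

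*Proof.* See Section 4. □

The expectation is over the losses only. The segmentation and prices are non-random, but the regret is measured against the best expert of each segment in hindsight. We have not tried to optimise the constant.

Since STRETCH is deterministic, the theorem applies to each individual loss sequence. So, even against an adaptive adversary and with $\mathcal S$ chosen in hindsight, we have:
$$R^\dagger(\mathcal S)\in\mathcal O\left(\sum_{\mathcal I\in\mathcal S}\min\left\{|\mathcal I|\,,\ \sqrt{\Lambda_{\mathcal I}\ln N}+\ln N\right\}\right)$$
where $\Lambda_{\mathcal I}$ is the loss of the best expert on $\mathcal I$. This implies the bound of [1] for experts, up to a constant factor.

**Theorem 2.3.** STRETCH *needs $\mathcal O(N\ln(t+1))$ time and space on trial $t$.*

*Proof.* See Section 3.2. □

## 3 The Algorithm

STRETCH has levels $0,1,2,\dots$. On trial $t$, level $i$ forms a probability vector $x^i_t$ on $[N]$, whose loss is $\lambda^i_t:=x^i_t\cdot\ell_t$. We define the *budget* of level $i$, and a function that will set the learning rates, by:
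$$H_i:=4^{i+1}\ln N\quad;\quad\kappa(m):=\ln\big((N+1)m^2\big).$$

### 3.1 The Base Level

Level $0$ runs Hedge with learning rate $1$. That is, it starts from the uniform vector and sets $x^0_{t+1,j}\propto x^0_{t,j}\exp(-\ell_{t,j})$. As soon as its total loss since it last started is at least $H_0$, it *restarts* from the uniform vector.

### 3.2 STRETCH

Each level $i\ge1$ has $N+1$ *options*. Option $0$ is to follow level $i-1$, and option $j\in[N]$ is to follow expert $j$. The level stores a probability vector $p^i$ on the options, a counter $m^i$, and the amount $g^i$ of its budget that it has spent. The pseudocode is given in Algorithm 1.

**Algorithm 1** STRETCH

```
start level 0
for i ≥ 1 do   p^i ← (1,0,…,0);  m^i ← 1;  g^i ← 0
for t = 1,2,… do
    for i = 1,2,… do
        x^i_{t,j} ← p^i_j + p^i_0 · x^{i−1}_{t,j}     for all j ∈ [N]
    play x_t ← x^i_t for any sufficiently large i, and observe ℓ_t
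    update level 0, restarting it if necessary
    for i = 1,2,… do
        v ← (λ^{i−1}_t, ℓ_{t,1}, …, ℓ_{t,N})
        η ← κ(m^i) / H_i
        z ← −(1/η) ln Σ_o p^i_o exp(−η v_o)
        g^i ← g^i + λ^i_t − z
        p^i_o ← p^i_o exp(η (z − v_o))                for all options o
        if g^i ≥ H_i then                             (level i restarts)
            p^i ← (1,0,…,0);  m^i ← 1;  g^i ← 0
        else if level i−1 restarted on trial t then
            m^i ← m^i + 1;  α ← 1/(m^i)²
            p^i_o ← (1−α) p^i_o + α/(N+1)             for all options o
```

We write $\eta^i_t$ and $z^i_t$ for the values of $\eta$ and $z$ at level $i$ on trial $t$. The amount spent on that trial is the *mixability gap* $\delta^i_t:=\lambda^i_t-z^i_t$. Since $\min_ov_o\le z^i_t\le\lambda^i_t$, it lies in $[0,1]$.

A level begins by copying the level below, which costs nothing. Whenever the level below restarts, it shares a little weight among all its options and raises its learning rate. The two changes are matched: after sharing, every option has weight at least $\exp(-\eta H_i)$ for the new rate $\eta$.

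Level $i$ cannot restart before trial $H_i$. Until it does, all higher levels are in their initial state and copy it. So $x_t$ is well defined, and only $\mathcal O(\ln(t+1))$ levels need to be stored or updated on trial $t$. Each takes $\mathcal O(N)$ time and space, which proves Theorem 2.3.

### 3.3 Comparison to RESET

In RESET the intervals between restarts are the vertices of a fixed binary tree. Its top level has a learning rate of order $1/\sqrt T$, so it needs about $\sqrt T$ trials to abandon even a very bad expert. In STRETCH the corresponding intervals end only when their budget is spent. On easy data one of them can span a great many restarts of the level below, and the high levels are never used. The sharing step allows the best expert to change inside such an interval, and the rising learning rate keeps the cost of this within the budget.

As with RESET, our guarantee concerns the sum over a segmentation. We do not claim a bound on the static regret of each separate segment.

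## 4 Analysis

We now prove Theorem 2.2. The lemmas of this section are proved in Appendix A.

The restarts of level $i$ cut the trials into *epochs*. An epoch is *complete* if level $i$ restarts on its last trial. For $i\ge1$, the restarts of level $i-1$ further cut each epoch of level $i$ into *pieces*. On the $m$-th piece of an epoch, level $i$ runs Hedge with the fixed learning rate $\kappa(m)/H_i$. Each piece lies within one epoch of level $i-1$.

For a set $\mathcal J$ of trials, let $e_i(\mathcal J)$ be the number of trials in $\mathcal J$ on which level $i$ restarts. Also define:
$$R^i(\mathcal J):=\max\Big\{0\,,\ \max_{j\in[N]}\sum_{t\in\mathcal J}(\lambda^i_t-\ell_{t,j})\Big\}\quad;\quad D^i(\mathcal J):=\sum_{t\in\mathcal J}(\lambda^i_t-\lambda^{i-1}_t)$$
where the latter is for $i\ge1$.

### 4.1 A Single Level

Within an epoch, a level never falls more than $\mathcal O(H_i)$ behind any of its options.

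**Lemma 4.1.** *If a segment $\mathcal J$ lies within one epoch of level $i$ then $R^i(\mathcal J)\le16H_i$ and, for $i\ge1$, $D^i(\mathcal J)\le8H_i$. Hence, for every segment $\mathcal J$:*
$$R^i(\mathcal J)\le16H_i\big(1+e_i(\mathcal J)\big)\quad;\quad D^i(\mathcal J)\le8H_i\big(1+e_i(\mathcal J)\big).$$

We also need to limit how far a level can get ahead of the one below.

**Lemma 4.2.** *For all $i\ge1$ and every segment $\mathcal J$:*
$$-D^i(\mathcal J)\le R^{i-1}(\mathcal J)+32H_{i-1}\big(e_i(\mathcal J)+e_{i-1}(\mathcal J)\big).$$

Next we count epochs. Given any reference expert $k_t$ for each trial $t$, define:
$$U^i(\mathcal J):=\sum_{t\in\mathcal J}\sum_{j\in[N]}x^i_{t,j}\,(\ell_{t,j}-\ell_{t,k_t})^2.$$
To complete an epoch, a level must see either many restarts below it or a large variance.

**Lemma 4.3.** *Let $i,M\in\mathbb N$ satisfy $\kappa(M)\le H_i$. For any set $\mathcal J$ of trials, the number of complete epochs of level $i$ contained in $\mathcal J$ is at most:*
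$$\frac{e_{i-1}(\mathcal J)}M+\frac{\kappa(M)}{H_i^2}\,U^i(\mathcal J).$$

### 4.2 The Level of a Segment

We treat (P1), (P2) and (P3) together. For a segment $\mathcal I$, an expert $k$ and $a\ge1$, define:
$$\sigma(a):=\min_{b\in[0,a]}\ \mathbb E\sum_{t\in\mathcal I}\max_{j\in[N]}\mathbb E_t\big[y_{t,j}^2-b\,y_{t,j}\big].$$
Given a real $B\ge1$ and an integer $L\ge\log_2N$, we call $\mathcal I$ *$(B,L)$-tame*, with *witness* $k$, if:
$$\Lambda\le LB^{L+2}\qquad\text{and}\qquad\sigma(a)\le LB^2(B/a)^L\quad\text{for all }a\in[1,B].$$

**Lemma 4.4.** *If $\rho$ is a price for $\mathcal I$ under (P1), (P2) or (P3) then $\mathcal I$ is $(B,L)$-tame for some $B$ and $L$ with $BL\in\mathcal O(\rho)$.*

On a tame segment we take $k_t$ to be its witness. Let $A:=2^{14}$. The next lemma finds a level whose budget is affordable and which rarely restarts on the segment.

**Lemma 4.5.** *If $\mathcal I$ is $(B,L)$-tame then there is a non-random $l\in\mathbb N$ with $H_l\le76ABL$ and $\mathbb E\,e_l(\mathcal I)\le8$ such that, for all $i\in\mathbb N$:*
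$$\ln(N)\,\mathbb EU^i(\mathcal I)\le\frac{H_l}A\,\mathbb ER^i(\mathcal I)+H_l^2.$$

### 4.3 The Recursive Inequalities

Fix a segmentation $\mathcal S$ and its prices, and assume for now that (P0) is not used. By lemmas 4.4 and 4.5, each $\mathcal I\in\mathcal S$ has a level $l(\mathcal I)$, and:
$$Z:=\sum_{\mathcal I\in\mathcal S}H_{l(\mathcal I)}\in\mathcal O\Big(\sum_{\mathcal I\in\mathcal S}\rho(\mathcal I)\Big).\tag1$$
Let $\mathcal T_i$ be the union of the segments of $\mathcal S$ with level at most $i$, so that $\mathcal T_0=\emptyset$. Let $q_i$ be the number of segments of $\mathcal S$ with level at least $i$, and let $n_i:=e_i(\mathcal T_i)$. Define $W_0:=0$ and:
$$W_i:=H_i(q_i+n_i)\ \text{ for }i\ge1\quad;\quad W:=\sum_{i\ge1}W_i.$$
The variable $W$ is bounded, since $n_i=0$ when $H_i>T$. It plays the role of the total cost of the relevant vertices of the segment tree in [1]. It omits restarts of a level inside segments of a higher level, which can be very numerous but do not affect the regret bound.

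**Lemma 4.6.** *For all $i\ge1$ we have $D^i(\mathcal T_{i-1})\le16W_i+32W_{i-1}$. Also, $R^\dagger(\mathcal S)\le64W$.*

To bound $W$ we must control the restarts of level $i$ on segments of lower level. Lemma 4.3 gives the following recursion.

**Lemma 4.7.** *For all $i\ge1$:*
$$W_i\le2H_iq_i+H_i\sum_{\mathcal I:\,l(\mathcal I)=i}e_i(\mathcal I)+\frac{W_{i-1}}4+\frac{10\ln N}{H_i}\sum_{\mathcal I:\,l(\mathcal I)<i}U^i(\mathcal I).$$

By Lemma 4.5, the last term leads to the quantities $4^{l(\mathcal I)-i}R^i(\mathcal I)$. A level can enter a segment with its weight on the wrong expert, so Lemma 4.1 only bounds $R^i(\mathcal I)$ by a multiple of $H_i$. Using that bound would charge the price of each segment once per level, and so bring back the horizon. The following lemma, which is the heart of the proof, avoids this.

**Lemma 4.8.** *We have:*
$$\sum_{\mathcal I\in\mathcal S}\ \sum_{i>l(\mathcal I)}4^{l(\mathcal I)-i}R^i(\mathcal I)\le300\,W.$$

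### 4.4 Closing the Recursion

We sum Lemma 4.7 over $i$ and take expectations. We have $\sum_{i\ge1}H_iq_i\le4Z/3$. By Lemma 4.5, the second terms contribute at most $8Z$. By lemmas 4.5 and 4.8, the last terms contribute at most:
$$10\sum_{\mathcal I\in\mathcal S}\ \sum_{i>l(\mathcal I)}4^{l(\mathcal I)-i}\left(\frac{\mathbb ER^i(\mathcal I)}A+H_{l(\mathcal I)}\right)\le\frac{3000}A\,\mathbb EW+\frac{10}3Z.$$
Since $3000/A\le1/4$, we obtain:
$$\mathbb EW\le14Z+\tfrac12\,\mathbb EW.$$
So $\mathbb EW\le28Z$. Lemma 4.6 and Equation (1) now give Theorem 2.2 when (P0) is not used.

If every segment uses (P0) then the theorem is trivial. Otherwise, merge each maximal run of segments that use (P0) into one segment $\mathcal J$. This lowers the switching regret by at most $|\mathcal J|$. Give $\mathcal J$ the price (P1), which is at most $|\mathcal J|+2\ln N$. The number of runs is at most twice the number of other segments, and each of those has price at least $\ln N$. So the total price grows by at most a constant factor, and the case already proved applies. This proves Theorem 2.2.

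## References

[1] S. Pasteris, C. Hicks, V. Mavroudis and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. NeurIPS, 2024. arXiv:2405.20824.

[2] M. K. Warmuth and W. M. Koolen. Open problem: Shifting experts on easy data. COLT, 2014.

[3] H. Luo and R. E. Schapire. Achieving all with no parameters: AdaNormalHedge. COLT, 2015.

[4] A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.

[5] L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.

[6] K.-S. Jun, F. Orabona, S. Wright and R. Willett. Online learning for changing environments using coin betting. Electronic Journal of Statistics, 2017.

[7] T. Neuteboom and T. van Erven. Modifying Squint for prediction with expert advice in a changing environment. Preprint, 2022.

[8] L. Zhang, T.-Y. Liu and Z.-H. Zhou. Adaptive regret of convex and smooth functions. ICML, 2019.

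[9] Y.-F. Xie, S. Wang, P. Zhao and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

[10] R. Panigrahy and P. Popat. Optimal amortized regret in every interval. Preprint, 2013.

[11] Yang et al. Logarithmic switching regret for online convex optimization. 2026.

[12] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences, 1997.

[13] M. Herbster and M. K. Warmuth. Tracking the best expert. Machine Learning, 1998.

[14] D. Adamskiy, W. M. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. Journal of Machine Learning Research, 2016.

[15] T. van Erven, P. Grünwald, W. M. Koolen and S. de Rooij. Adaptive Hedge. NeurIPS, 2011.

[16] P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. COLT, 2014.

[17] W. M. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.

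[18] M. Kapralov and R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.

[19] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. IEEE Transactions on Information Theory, 1998.

## A Proofs

For a fixed level $i\ge1$, write $p_{t,o}$ and $v_{t,o}$ for the weight and loss of option $o$ on trial $t$. We first record one inequality. Suppose a segment $\mathcal J$ starts at trial $s$ and lies within a piece with learning rate $\eta$. The Hedge update telescopes to give:
$$\sum_{t\in\mathcal J}z^i_t=-\frac1\eta\ln\sum_op_{s,o}\exp\Big(-\eta\sum_{t\in\mathcal J}v_{t,o}\Big)\ge\min_o\sum_{t\in\mathcal J}v_{t,o}.$$
Since $\lambda^i_t\ge z^i_t$, it follows that:
$$-D^i(\mathcal J)\le\sum_{t\in\mathcal J}(\lambda^{i-1}_t-z^i_t)\le R^{i-1}(\mathcal J).\tag2$$

### A.1 Lemma 4.1

We use induction on $i$. Level $0$ has total loss at most $H_0+1\le16H_0$ in any epoch. Losses are non-negative, so the claim holds for $i=0$.

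Let $i\ge1$, fix an epoch, and define $\phi_{t,o}:=\ln(1/p_{t,o})/\eta^i_t$. Let $p'_t$ be the weight vector after the exponential update on trial $t$, before any sharing or restart. Whenever $p_{t,o}>0$ we have:
$$z^i_t-v_{t,o}=\phi_{t,o}-\ln(1/p'_{t,o})/\eta^i_t.\tag3$$
Within a piece, the subtracted term equals $\phi_{t+1,o}$. If trial $t+1$ begins the $m$-th piece of the epoch then $p_{t+1,o}\ge(1-m^{-2})p'_{t,o}$ and $\eta^i_{t+1}\ge\eta^i_t\ge1/H_i$. In that case the subtracted term is at least $\phi_{t+1,o}+H_i\ln(1-m^{-2})$.

Now $\prod_{m\ge2}(1-m^{-2})=1/2$, and the gaps $\delta^i_t$ in an epoch sum to at most $H_i+1\le2H_i$. So, for any segment $\mathcal J$ in the epoch with first trial $s$, summing Equation (3) gives:
$$\sum_{t\in\mathcal J}(\lambda^i_t-v_{t,o})\le\phi_{s,o}+3H_i.\tag4$$

At the first trial $s'$ of any piece other than the first, $\phi_{s',o}\le H_i$ for every option $o$. At the first trial of the first piece, $\phi_{s',0}=0$. Let $s'$ be the first trial of the piece containing $s$. Equations (3) and (2) and the inductive hypothesis give:
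$$\phi_{s,0}=\phi_{s',0}+\sum_{t=s'}^{s-1}(\lambda^{i-1}_t-z^i_t)\le H_i+16H_{i-1}=5H_i.$$
Hence $D^i(\mathcal J)\le8H_i$ by Equation (4).

Next fix an expert $j$. Split $\mathcal J$ into its part $\mathcal J_1$ within the piece containing $s$, and the remainder $\mathcal J_2$. The regret to $j$ on $\mathcal J_1$ is at most $D^i(\mathcal J_1)+R^{i-1}(\mathcal J_1)\le12H_i$. If $\mathcal J_2$ is non-empty then it starts a piece other than the first, so Equation (4) bounds the regret to $j$ on it by $4H_i$. Hence $R^i(\mathcal J)\le16H_i$.

The remaining bounds hold because any segment $\mathcal J$ meets at most $1+e_i(\mathcal J)$ epochs.

### A.2 Lemma 4.2

Let $r:=e_i(\mathcal J)+e_{i-1}(\mathcal J)$. If $r=0$ then $\mathcal J$ lies within a piece, and Equation (2) gives the result. Otherwise $\mathcal J$ splits into at most $r+1\le2r$ segments that each lie within a piece. By Equation (2) and Lemma 4.1, each contributes at most $16H_{i-1}$ to $-D^i(\mathcal J)$.

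### A.3 Lemma 4.3

Suppose that $\eta:=\eta^i_t\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and $\lambda^i_t=\sum_op_{t,o}v_{t,o}$, we have:
$$\delta^i_t=\frac1\eta\ln\sum_op_{t,o}\,e^{\eta(\lambda^i_t-v_{t,o})}\le\eta\sum_op_{t,o}(v_{t,o}-\lambda^i_t)^2\le\eta\sum_op_{t,o}(v_{t,o}-\ell_{t,k_t})^2.$$
Applying Jensen's inequality to option $0$ bounds this by $\eta\,U^i(\{t\})$.

At most $e_{i-1}(\mathcal J)/M$ of the epochs in question contain $M$ or more restarts of level $i-1$. Each of the others has at most $M$ pieces, so $\eta^i_t\le\kappa(M)/H_i\le1$ throughout it. Its gaps sum to at least $H_i$, so it contributes at least $H_i^2/\kappa(M)$ to $U^i(\mathcal J)$. The result follows.

### A.4 Lemma 4.4

We always have $y_{t,j}^2\le|y_{t,j}|\le y_{t,j}+2\ell_{t,k}$. Taking $b=1$ gives:
$$\sigma(a)\le2\Lambda\quad\text{for all }a\ge1.\tag5$$

*Case (P1).* Take $L:=\lceil\log_2N\rceil$ and $B:=\max\{1,\sqrt{2\Lambda/L}\}$. Then $2\Lambda\le LB^2$, so $\mathcal I$ is tame by Equation (5). Also $BL\le L+\sqrt{2\Lambda L}\in\mathcal O(\rho)$.

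*Case (P2).* Let $\gamma:=\beta/(1-\beta)$. For $u\ge0$, the quantity $cu^\beta-au$ is positive only if $u<(c/a)^{1+\gamma}$, so it is at most $c^{1+\gamma}a^{-\gamma}$. Taking $b=a$ gives $\sigma(a)\le|\mathcal I|c^{1+\gamma}a^{-\gamma}$. Take:
$$L:=\lceil\log_2N+\gamma\rceil\quad;\quad B:=\max\Big\{1,\ \big(|\mathcal I|c^{1+\gamma}/L\big)^{1/(2+\gamma)}\Big\}.$$
Then $|\mathcal I|c^{1+\gamma}\le LB^{2+\gamma}$. So $\sigma(a)\le LB^2(B/a)^\gamma$ and $\Lambda\le|\mathcal I|\le LB^{2+\gamma}$. Since $\gamma\le L$, the segment is tame. Finally, $L\in\mathcal O(K)$ and:
$$BL\le L+(cL)^{\frac1{2-\beta}}|\mathcal I|^{\frac{1-\beta}{2-\beta}}\in\mathcal O(\rho).$$

*Case (P3).* Take $L:=\lceil\log_2(N(1+2\Lambda/c^2))\rceil$ and $B:=\max\{2c,\sqrt{S/L}\}$. Then $2\Lambda\le c^22^L\le B^{L+2}$. For $a\in[c,B]$, taking $b=c$ gives $\sigma(a)\le S\le LB^2$. For $a\in[1,c)$ we have $B/a\ge2$, so Equation (5) gives $\sigma(a)\le c^22^L\le B^2(B/a)^L$. Hence the segment is tame. Finally, $L\in\mathcal O(K)$ and $BL\le2cL+\sqrt{SL}\in\mathcal O(\rho)$.

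### A.5 Lemma 4.5

The vector $x^i_t$ is determined by $\ell_1,\dots,\ell_{t-1}$. So, with $b$ the minimiser in the definition of $\sigma(a)$, we have:
$$\mathbb EU^i(\mathcal I)\le b\,\mathbb E\sum_{t\in\mathcal I}(\lambda^i_t-\ell_{t,k})+\sigma(a)\le a\,\mathbb ER^i(\mathcal I)+\sigma(a).\tag6$$

Let $\Gamma:=4^{L+2}$, $M:=\Gamma^2$ and $\kappa:=\kappa(M)$. Since $L\ge\log_2N\ge1$, we have $\max\{L,\ln N\}\le\kappa\le19L$. Define $a_i:=H_i/(A\kappa)$, and note that $a_0<1$. Let $h$ be the least level with $a_h\ge1$, and let $l$ be the least level with $a_l\ge B$. Then $1\le h\le l$, $a_h<4$, and:
$$A\kappa B\le H_l<4A\kappa B\le76ABL.$$
It follows that $B\ln N\le H_l/A$ and $\sigma(B)\ln N\le LB^2\ln N\le H_l^2$. So Equation (6) with $a=B$ gives the last claim of the lemma.

It remains to bound $\mu_i:=\mathbb E\,e_i(\mathcal I)$ at $i=l$. Let $h\le i\le l$ and $a:=\min\{a_i,B\}$. Then $\kappa\le H_i$ and $B/a\le4^{l-i}$. Every restart of level $i$ in $\mathcal I$, except possibly the first, ends an epoch contained in $\mathcal I$. So Lemma 4.3, Equation (6) and Lemma 4.1 give:
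$$\mu_i\le1+\frac{\mu_{i-1}}M+\frac{16\kappa a}{H_i}(1+\mu_i)+\frac{\kappa\,\sigma(a)}{H_i^2}.$$
Since $H_i\ge A\kappa a$, we have:
$$\frac{16\kappa a}{H_i}\le\frac12\quad;\quad\frac{\kappa\,\sigma(a)}{H_i^2}\le\frac L{A^2\kappa}\Big(\frac Ba\Big)^{L+2}\le\frac{\Gamma^{l-i}}2.$$
Rearranging gives $\mu_i\le4\Gamma^{l-i}+2\mu_{i-1}/\Gamma^2$. In particular:
$$\mu_{i-1}\le2\Gamma^{l-i+2}\quad\Longrightarrow\quad\mu_i\le8\Gamma^{l-i}\le2\Gamma^{l-i+1}.\tag7$$

We now verify the premise of Equation (7) for $i=h$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the Hedge update on an epoch $\mathcal J$ of level $0$ gives:
$$\frac1N\exp\Big(-\sum_{t\in\mathcal J}\ell_{t,k}\Big)\le\prod_{t\in\mathcal J}\sum_{j\in[N]}x^0_{t,j}e^{-\ell_{t,j}}\le\exp\Big(-\frac12\sum_{t\in\mathcal J}\lambda^0_t\Big).$$
So expert $k$ has loss at least $\ln N$ on every complete epoch of level $0$. Hence $\mu_0\le1+\Lambda/\ln N\le1+2\Lambda$.

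For $i\ge1$, no budget is spent on the first piece of an epoch, so every complete epoch contains a restart of level $i-1$. Hence $\mu_i\le1+\mu_{i-1}$. Since $B\le a_l<4^{l-h+1}$, we obtain:
$$\mu_{h-1}\le h+2LB^{L+2}\le h+2L\,\Gamma^{l-h+1}.$$
Now $4^h\le H_h<76AL\le4^{11+L}$, so $h\le11+L\le\Gamma$. Also $2L\le\Gamma$. Therefore $\mu_{h-1}\le2\Gamma^{l-h+2}$. Applying Equation (7) for $i=h,\dots,l$ gives $\mu_l\le8$.

### A.6 Lemma 4.6

If $q_i\ge1$ then $\mathcal T_{i-1}$ is a disjoint union of at most $q_i+1\le2q_i$ segments. Lemma 4.1 then gives $D^i(\mathcal T_{i-1})\le8H_i(2q_i+n_i)\le16W_i$.

If $q_i=0$ then $i\ge2$ and $\mathcal T_{i-1}=[T]$. When $n_{i-1}=0$, level $i$ always copies level $i-1$, so $D^i([T])=0$. When $n_{i-1}\ge1$, Lemma 4.1 gives $D^i([T])\le8H_i(1+n_i)\le32W_{i-1}+8W_i$. This proves the first claim.

For the second claim, Lemma 4.1 gives:
$$\sum_{\mathcal I:\,l(\mathcal I)=i}R^i(\mathcal I)\le16W_i.\tag8$$
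Since $x_t=x^i_t$ for all large $i$, telescoping gives $R(\mathcal I)\le R^{l(\mathcal I)}(\mathcal I)+\sum_{i>l(\mathcal I)}D^i(\mathcal I)$. Summing over $\mathcal I\in\mathcal S$, we have:
$$R^\dagger(\mathcal S)\le\sum_{i\ge1}\big(16W_i+D^i(\mathcal T_{i-1})\big)\le64W.$$

### A.7 Lemma 4.7

We have $n_i=\sum_{\mathcal I:\,l(\mathcal I)=i}e_i(\mathcal I)+e_i(\mathcal T_{i-1})$. Consider a complete epoch of level $i$ that ends in $\mathcal T_{i-1}$ but is not contained in it. This epoch contains the last trial of some segment of level at least $i$, so there are at most $q_i$ such epochs.

For the epochs contained in $\mathcal T_{i-1}$ we use Lemma 4.3 with $M=16$. This is permitted because $\kappa(16)\le10\ln N\le H_i$. Hence:
$$e_i(\mathcal T_{i-1})\le q_i+\frac{n_{i-1}}{16}+\frac{10\ln N}{H_i^2}\,U^i(\mathcal T_{i-1}).$$
Substituting into $W_i=H_i(q_i+n_i)$, and using $H_in_{i-1}/16\le W_{i-1}/4$, gives the result.

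### A.8 Lemma 4.8

Fix a number $l$ that is the level of some segment of $\mathcal S$. Let $\mathcal P$ be the segmentation obtained from $\mathcal S$ by merging each maximal run of segments of level less than $l$. For every $i\ge l$, the set $\mathcal T_i$ is a union of members of $\mathcal P$. For such $i$ define:
$$F_i:=\sum_{\mathcal J\in\mathcal P:\,\mathcal J\subseteq\mathcal T_i}R^i(\mathcal J).$$
Since $|\mathcal P|\le2q_l+1\le3q_l$, Lemma 4.1 gives $F_l\le48W_l$.

Now let $i>l$. For any segment $\mathcal J$, Lemma 4.2 gives:
$$\begin{aligned}R^i(\mathcal J)&\le R^{i-1}(\mathcal J)+\max\{D^i(\mathcal J),0\}\\&=R^{i-1}(\mathcal J)+D^i(\mathcal J)+\max\{-D^i(\mathcal J),0\}\\&\le2R^{i-1}(\mathcal J)+D^i(\mathcal J)+32H_{i-1}\big(e_i(\mathcal J)+e_{i-1}(\mathcal J)\big).\end{aligned}$$
Sum this over the members of $\mathcal P$ contained in $\mathcal T_{i-1}$. The signed terms $D^i(\mathcal J)$ add up to $D^i(\mathcal T_{i-1})$, which Lemma 4.6 bounds by $16W_i+32W_{i-1}$. The restart terms add up to at most $8W_i+32W_{i-1}$. The other members of $\mathcal P$ in $\mathcal T_i$ are the segments of level $i$, which contribute at most $16W_i$ by Equation (8). Hence:
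$$F_i\le2F_{i-1}+40W_i+64W_{i-1}.$$

Let $G_r:=48W_r+64W_{r-1}$, so that $\sum_{r\ge1}G_r=112W$. The segments of level $l$ belong to $\mathcal P$, and all terms of $F_i$ are non-negative. So unrolling the recursion gives, for all $i\ge l$:
$$\sum_{\mathcal I:\,l(\mathcal I)=l}R^i(\mathcal I)\le F_i\le\sum_{r=l}^i2^{i-r}G_r.$$
Multiply by $4^{l-i}$ and sum over $l$ and $i$. Since $4^{l-i}2^{i-r}=4^{l-r}2^{r-i}$, the left side of the lemma is at most:
$$\sum_{r\ge1}G_r\Big(\sum_{l\le r}4^{l-r}\Big)\Big(\sum_{i\ge r}2^{r-i}\Big)\le\frac83\cdot112\,W\le300\,W.$$

## B Proof of Theorem 2.1

The argument is a change of measure of the kind used in quickest change detection [19]. We concatenate $\Phi$ independent random blocks, the $r$-th consisting of $3n_r$ trials and two segments. The expected switching regret is at least the expected regret against the expert of least mean loss on each segment. We bound the latter on one block, treating earlier blocks as part of the algorithm's internal randomness, and we drop the index $r$.

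Let $\zeta:=n\theta\Delta^2$ and define:
$$m:=\Big\lceil\sqrt{\zeta/\ln N}\Big\rceil\quad;\quad Q:=(N-1)m\quad;\quad w:=\left\lceil\frac{\ln Q}{32\theta\Delta^2}\right\rceil.$$
Then $2\le m\le2\sqrt{\zeta/\ln N}$ and $Q\ge\max\{N,m\}$, so $N\zeta\le N^2m^2\le Q^4$. Also $\ln Q+2\le4m\ln N$ and $16\theta\Delta^2\le1$, so:
$$mw\le\frac{m(\ln Q+2)}{32\theta\Delta^2}\le\frac{4m^2\ln N}{32\theta\Delta^2}\le n.$$
We can therefore place $m$ disjoint windows, each of $w$ trials, in the middle third of the block.

On each trial the loss vector is set to zero with probability $1-\theta$. Otherwise its components are independent Bernoulli variables, with mean $1/2-\Delta$ for expert $1$ and mean $1/2$ for the others. From a change point onwards, the mean of one expert $j\ne1$ is lowered to $1/2-2\Delta$. Under $\mathbb P_{a,j}$ this happens to expert $j$ from the first trial of window $a$. Under $\mathbb P_0$ it happens to expert $2$ from trial $2n+1$. In every case both segments have type $(\theta,\Delta)$ and length in $[n,2n]$. We use $\mathbb P_0$ with probability $1/2$, and otherwise one of the $Q$ laws $\mathbb P_{a,j}$ chosen uniformly.

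Let $E_{a,j}$ be the event that the algorithm puts total weight more than $w/2$ on expert $j$ during window $a$. Each unit of weight on a suboptimal expert costs at least $\theta\Delta$ in expectation. So, with $\xi:=w\theta\Delta/2$, the regret is at least $\xi(1-\mathbb P_{a,j}(E_{a,j}))$ under $\mathbb P_{a,j}$, and at least $\xi\sum_{a,j}\mathbb P_0(E_{a,j})$ under $\mathbb P_0$.

The event $E_{a,j}$ is determined before the last loss of window $a$ is seen. Up to that point the laws $\mathbb P_{a,j}$ and $\mathbb P_0$ differ on $w-1$ trials, each of which contributes at most $16\theta\Delta^2$ to their relative entropy. The total is at most $\frac12\ln Q$. If $\mathbb P_{a,j}(E_{a,j})\ge1/2$ then the data-processing inequality gives:
$$\tfrac12\ln\big(1/\mathbb P_0(E_{a,j})\big)-\ln2\le\tfrac12\ln Q$$
and hence $\mathbb P_0(E_{a,j})\ge1/(4Q)$.

If $\mathbb P_{a,j}(E_{a,j})\ge1/2$ for at least half of the pairs $(a,j)$ then the regret under $\mathbb P_0$ is at least $\xi/8$. Otherwise the regret is at least $\xi/2$ under at least half of the laws $\mathbb P_{a,j}$. In both cases the average regret on the block is at least:
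$$\frac\xi{16}\ge\frac{\ln Q}{1024\Delta}\ge\frac{\ln(N\zeta)}{4096\Delta}.$$
Summing over the blocks, and fixing a choice of laws whose total regret is at least the average, proves the theorem.
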